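# A Sharp Threshold for the Robustness of Neural Networks to Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of weight perturbation bound the sensitivity of a given neural network. In this paper, we ask how large a perturbation the best possible network can tolerate when its size is unrestricted. We consider weights in $[-1,1]$, element-wise perturbations of radius $\epsilon$, and inputs in the simplex of $\mathbb R^d$ whose classes are $\delta$ apart in total variation. We prove an all-or-nothing transition at $\epsilon=(\Lambda(\delta)+o(1))/\ln d$, where $\Lambda$ is the optimal function in Pinsker's inequality. Below this radius, every such problem has a two-layer ReLU network with zero robust risk. Above it, there is a two-class problem on which every network has robust risk at least $1/2-o(1)$, whatever its width, depth and activation functions. The dependence on $d$ disappears if either of the first two layers is kept exact.

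## 1 Introduction

The weights of a deployed neural network can differ from the trained ones because of quantization, low-voltage memory errors [1] or deliberate fault injection [2]. Tsai, Hsu, Chen and Yu [3] formalized robustness to such errors. In their setting every weight may move by $\epsilon$, and a sample counts as an error if some admissible perturbation misclassifies it. They bound the loss of class margin by products of weight norms, and observe that its growth through the layers confines robust training to small radii. Their analysis does not determine whether a better designed network could avoid this restriction.

This paper studies the following question. *If the classes are well separated, does enough redundancy always buy robustness to weight errors of a fixed relative size, say one percent?* For input perturbations the corresponding answer is yes, since a large network tolerates any radius below half the distance between the classes. For weight perturbations we show that the answer is no, and we determine the tolerable radius together with its leading constant. Our contributions are the following.

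- We show that a radius independent of the dimension is attainable whenever one of the first two layers is unperturbed (Theorem 1).
- When all layers are perturbed, we show that zero robust risk is attainable at radius $c/\ln d$ for every $c<\Lambda(\delta)$, at every depth (Theorem 2).
- For every $c>\Lambda(\delta)$, we construct a problem on which no network is appreciably better than a constant classifier (Theorem 3).
- We give an explicit robust network in every dimension (Theorem 4), and show that the order $\delta^2/\ln d$ remains optimal when $\delta$ is polynomially small (Theorem 5).

## 2 Related Works

### 2.1 Weight Perturbation of a Given Network

Our perturbation model and robust risk come from [3], which is the closest earlier work. Weng et al. [4] certify a given network against weight perturbations. Evans and Tanner [5] study the smallest perturbation that changes its output, and Wurm [6] studies the complexity of verification under parameter faults.

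Yu, Wang and Gao [7] prove that sufficiently wide or deep networks admit small harmful perturbations, under conditions on the trained weights and activations. Those conditions do not exclude other, robust networks for the same data. Madhow and Wang [8] use stable networks to obtain generalization bounds, with a stability radius that depends on the network. These results do not give a radius attainable on all separated problems, or an obstruction valid for all networks.

### 2.2 Existence of Robust Networks under Input Perturbation

For input perturbations, provably robust networks exist whenever a robust classifier does [9]. The main remaining question is their size, which is studied through isoperimetry [10] and robust memorization [11]. Our impossibility result also uses isoperimetry, but it involves no count of parameters and cannot be overcome by enlarging the network.

### 2.3 Comparison against Related Entropy Bounds

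The optimal form of Pinsker's inequality was sought by Vajda [12] and parametrized by Fedotov, Harremoës and Topsøe [13]. Neyman [14] used entropy and Pinsker's inequality to bound the variation of a $k$-step martingale of probability vectors by $\sqrt{2k\ln d}$, and proved that this order is tight. His argument and his product examples are the starting points of our two proofs. Our setting also needs a potential adapted to the data, which gives the exact constant, and a way to turn a martingale into an attack on every network.

We use three further classical ideas: decision lists [15] simulated by geometrically growing weights, random sampling of a large alphabet as in channel resolvability [16], and the passage from a Poincaré inequality to expansion [17]. The inequalities of Hoeffding, Bernstein and Efron–Stein can be found in [18].

## 3 Main Results

Section 3.1 fixes the setting. Section 3.2 describes the effect of one perturbed layer. Section 3.3 establishes both sides of the threshold, and Section 3.4 gives an explicit construction. All proofs are in the appendix.

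### 3.1 Notation and Preliminaries

**Notation.** We write $[L]=\{1,\dots,L\}$, $t_+=\max(t,0)$, and $\mathbf 1$ for the all-ones vector. The simplex is $\Delta_d=\{x\in\mathbb R^d_{\ge0}:\|x\|_1=1\}$, with $d\ge2$. We put $\mathrm{TV}(x,x')=\frac12\|x-x'\|_1$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms, and $\mathrm{kl}(q\|p)$ is the relative entropy of two Bernoulli laws. The ball $\mathbb B^\infty_W(\epsilon)$ consists of the matrices whose entries differ from those of $W$ by at most $\epsilon$.

**Preliminaries.** A *problem* is a distribution on $\Delta_d\times[K]$, for any number of classes $K\ge2$. It is *$\delta$-separated* if any two points of its support with different labels satisfy $\mathrm{TV}\ge\delta$.

A *ReLU network* is a map
$$f_{\boldsymbol W}(x)=W^L\rho(\cdots\rho(W^1x)\cdots),\qquad \rho(t)=t_+,\quad L\ge2,$$
with all weights in $[-1,1]$. Such a network is positively homogeneous, so placing non-negative inputs in $\Delta_d$ loses nothing. Some bound on the weights is necessary, since scaling them up makes any fixed radius negligible. With our bound, $\epsilon$ is the error relative to the largest admissible weight.

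For $I\subseteq[L]$, call $\widehat{\boldsymbol W}$ *admissible* if $\hat W^k\in\mathbb B^\infty_{W^k}(\epsilon)$ for $k\in I$ and $\hat W^k=W^k$ otherwise. Following [3], the robust risk is
$$R_\epsilon(f\mid I)=\mathbb P_{(x,y)}\Big\{\exists\text{ admissible }\widehat{\boldsymbol W}:\ [f_{\widehat{\boldsymbol W}}(x)]_y\le\max_{y'\ne y}[f_{\widehat{\boldsymbol W}}(x)]_{y'}\Big\}.$$
We write $R_\epsilon(f)$ when $I=[L]$. Our object of study is
$$\epsilon^*(d,\delta)=\sup\{\epsilon:\text{every $\delta$-separated problem on $\Delta_d$ has a ReLU network with }R_\epsilon(f)=0\}.$$

Our impossibility results apply to a much larger class. A *general network* has the form
$$f(x)=\Psi(W^2z),\qquad z_i=\rho_i([W^1x]_i).$$
Here $W^1,W^2$ have any finite size and entries in $[-1,1]$, while $\rho_i:\mathbb R\to\mathbb R$ and the $\mathbb R^K$-valued map $\Psi$ are arbitrary. Biases and all later layers can be absorbed into $\rho_i$ and $\Psi$.

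Finally, the optimal Pinsker function is
$$\Lambda(\delta)=\inf\{\mathrm{KL}(P\|Q):\mathrm{TV}(P,Q)=\delta\}=\inf_{0<p<1-\delta}\mathrm{kl}(p+\delta\|p),\qquad 0\le\delta<1.$$
The second equality follows from data processing. We have $\Lambda(\delta)\ge2\delta^2$, and $\Lambda(\delta)=2\delta^2+O(\delta^4)$ as $\delta\to0$ [13].

### 3.2 Building Block: One Perturbed Layer

**Lemma 1 (reachable pre-activations).** *Let $W$ have entries in $[-1,1]$.*

*(a) The vectors $\hat Wz$ with $\hat W\in\mathbb B^\infty_W(\epsilon)$ are exactly those within $\ell_\infty$ distance $\epsilon\|z\|_1$ of $Wz$.*

*(b) If $\|z-z'\|_1\le\epsilon\|z\|_1$, then $\hat Wz=Wz'$ for some $\hat W\in\mathbb B^\infty_W(\epsilon)$.*

*Proof*: See Appendix A.1.

A perturbed layer therefore cannot distinguish two activation vectors that differ by an $\epsilon$ fraction of their mass. On its own, this creates no dependence on the dimension.

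**Theorem 1 (first or second layer exact).** *Let $L\ge3$, $\{1,2\}\not\subseteq I$ and $\epsilon<\delta/(2-\delta)$. Every $\delta$-separated problem has an $L$-layer ReLU network with $R_\epsilon(f\mid I)=0$. If $1\notin I$, this holds for every $\epsilon<1$ and $L\ge2$.*

*Proof*: See Appendix A.4.

### 3.3 General Setting: All Layers Perturbed

#### 3.3.1 Below the Threshold

**Theorem 2 (zero robust risk).** *Fix $\delta\in(0,1)$ and $0<c<\Lambda(\delta)$. For all $d\ge d_0(\delta,c)$ and all $L\ge2$, every $\delta$-separated problem on $\Delta_d$ has an $L$-layer ReLU network with*
$$R_{c/\ln d}(f)=0.$$

*Proof*: See Appendix B.

The construction removes data points one at a time. Each removal uses a neuron that fires robustly on the chosen point and is robustly silent on all remaining points far from it. If no removal is possible, then every remaining point is nearly an average of far points. This defines an approximate martingale that loses entropy at every step, although only $\ln d$ entropy is available.

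#### 3.3.2 Above the Threshold

**Theorem 3 (chance-level robust risk).** *Fix $\delta\in(0,1)$ and $c>\Lambda(\delta)$. There is $\zeta>0$ such that, for all sufficiently large $d$, some $\delta$-separated problem on $\Delta_d$ with two equally likely classes satisfies*
$$R_{c/\ln d}(f\mid\{1,2\})\ge\tfrac12-d^{-\zeta}\qquad\text{for every general network }f.$$

*Proof*: See Appendix C.

The attack pairs inputs from the two classes. It uses the first layer to give most neurons the same value on both inputs. Some neurons cannot be matched, and they may carry all of the unperturbed signal. However, the adversary can also activate a much larger mass of neurons identically on the two inputs. The remaining difference is then so small a fraction of the total that the second layer erases it.

**Corollary 1 (sharp threshold).** *For every $\delta\in(0,1)$,*
$$\lim_{d\to\infty}\epsilon^*(d,\delta)\,\ln d=\Lambda(\delta).$$
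*The limit is the same if we allow only two-layer ReLU networks, or if we allow all general networks and perturb only their first two layers.*

This follows directly from Theorems 2 and 3. In particular, although the bounds of [3] multiply norms across layers, the asymptotically optimal radius does not depend on depth.

### 3.4 Theory-driven Network toward Robustness in Every Dimension

The entropy argument suggests explicit weights. Let $P=\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^T/d)$ and $\tilde a=Pa$. To each data point $a$ we assign a neuron and a rank,
$$w_a=\frac{P\big(\ln\tilde a+(H(\tilde a)+\delta^2/8)\mathbf 1\big)}{\ln(2d)},\qquad r_a=\Big\lfloor\frac{4(\ln d-H(\tilde a))}{\delta^2}\Big\rfloor,\tag{1}$$
where the logarithm acts element-wise. The neuron votes for the label of $a$, and its number of copies is exponential in its rank.

**Theorem 4 (explicit network).** *Let $\delta\in(0,1)$ and $\epsilon=\delta^2/(16\ln(2d))$. Every $\delta$-separated problem has a two-layer ReLU network with $R_\epsilon(f)=0$ whose hidden neurons are of the form (1). If the support has $n$ points, width $n\lceil3n/\epsilon\rceil^{4\ln d/\delta^2}$ suffices.*

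*Proof*: See Appendix A.3.

**Theorem 5 (small separation).** *There is an absolute constant $C$ such that, for $0<\delta\le1/4$ and $d\ge\delta^{-C}$,*
$$\frac{\delta^2}{16\ln(2d)}\le\epsilon^*(d,\delta)\le\frac{400\,\delta^2}{\ln d}.$$
*The upper bound also holds for general networks.*

*Proof*: See Appendix C.4.

## 4 Numerical Illustration

We report no experiments. The table evaluates the limit in Corollary 1 from formula (2) in Appendix B.1, at $t=0.5,1,2,5$.

| $\delta$ | 0.243 | 0.451 | 0.711 | 0.900 |
|---|---|---|---|---|
| $\Lambda(\delta)$ | 0.120 | 0.428 | 1.175 | 2.299 |
| $2\delta^2$ | 0.118 | 0.407 | 1.012 | 1.619 |

If only the $b$ leading bits of each weight are reliable, then $\epsilon=2^{-b}$. The threshold becomes $b=\log_2\ln d-\log_2\Lambda(\delta)+o(1)$. Squaring the input dimension thus costs one more reliable bit per weight, and additional neurons cannot replace it.

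## 5 Conclusion

We determined, with its leading constant, the largest weight perturbation under which neural networks remain universal classifiers of separated data. The obstruction lies in the first two layers together. It is a worst-case statement about dense layers, whose zero entries are also perturbed, and it does not cover connections that bypass those layers. The networks attaining the threshold are very wide. The optimal radius at width polynomial in the number of data points remains open.

# Appendix

## A Explicit Constructions

### A.1 Proof of Lemma 1

Hölder's inequality gives $\|(\hat W-W)z\|_\infty\le\epsilon\|z\|_1$. Conversely, adding $t\,\mathrm{sgn}(z)^T$ to a row, with $|t|\le\epsilon$, changes its output by $t\|z\|_1$. Rows can be treated independently, which proves (a). Part (b) follows because $\|W(z'-z)\|_\infty\le\|z'-z\|_1$. ∎

### A.2 Key Prerequisite: Ranked Lists

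Let $X\subseteq\Delta_d\times[K]$. A *ranked list* for $X$, with radius $\epsilon\in[0,1)$ and slack $\kappa>0$, is a finite family $(w_i,y_i,r_i)_{i\in[n]}$ of vectors $w_i\in[-1,1]^d$, labels $y_i$ and integer ranks $r_i\ge0$. We require that every $(x,y)\in X$ has an index $i$ with
$$y_i=y,\qquad w_i\cdot x\ge\epsilon+\kappa,\qquad w_j\cdot x\le-\epsilon\ \text{ whenever }y_j\ne y\text{ and }r_j\ge r_i.$$

A *$\gamma$-net* of $X$ is a finite subset containing, for each point of $X$, a point of the same label within $\ell_1$ distance $\gamma$. Such a net exists for every $\gamma>0$. A ranked list of radius $\epsilon+\gamma$ for a $\gamma$-net is a ranked list of radius $\epsilon$ for $X$.

**Lemma 2.** *Suppose $X$ has a ranked list of radius $\epsilon$. For every $\epsilon'<1$ and $L\ge2$, some $L$-layer ReLU network has positive margin on $X$ under all perturbations of radius $\epsilon$ in the first layer and $\epsilon'$ in the others.*

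*Proof.* Choose an integer $N>2n(1+\epsilon')/(\kappa(1-\epsilon'))$. The first layer has $N^{r_i}$ copies of $w_i$. Each copy has weight $+1$ into unit $y_i$ of the second layer and weight $-1$ into its other $K-1$ units.

Fix $(x,y)\in X$, its index $i$, and a perturbation. Let $A$ be the total activation of the neurons labeled $y$, and $B$ that of the others. Lemma 1 gives $A\ge\kappa N^{r_i}$. Wrongly labeled neurons of rank at least $r_i$ are silent, and every activation is at most $2$, so $B\le2nN^{r_i-1}$. Hence $A-B>\epsilon'(A+B)$.

By Lemma 1, the second layer is then positive in coordinate $y$ and negative elsewhere. ReLU turns such a vector into a positive multiple of the $y$-th basis vector. Each further layer with matrix $2\,\mathrm{Id}-\mathbf 1\mathbf 1^T$ therefore preserves the sign pattern. ∎

### A.3 Proof of Theorem 4

First let the support have $n$ points. The entries of $\tilde a$ lie in $[1/(2d),1]$, we have $0\le H(\tilde a)\le\ln d$, and $P$ is symmetric and stochastic. Thus $w_a\in[-1,1]^d$, and
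$$\ln(2d)\;w_a\cdot b=H(\tilde a)-H(\tilde b)-\mathrm{KL}(\tilde b\|\tilde a)+\delta^2/8 .$$
In particular, $w_a\cdot a=2\epsilon$.

Suppose that $a$ and $b$ have different labels and $r_a\ge r_b$. Then $H(\tilde a)-H(\tilde b)\le\delta^2/4$. Also $\mathrm{TV}(\tilde a,\tilde b)\ge\delta/2$, so $\mathrm{KL}(\tilde b\|\tilde a)\ge\delta^2/2$. Hence $w_a\cdot b\le-2\epsilon$.

We have obtained a ranked list with radius and slack $\epsilon$, and with ranks at most $4\ln d/\delta^2$. Lemma 2 applies with $\epsilon'=\epsilon<0.05$ and $N=\lceil3n/\epsilon\rceil$, which gives the stated width.

The same list also has radius $3\epsilon/2$ and slack $\epsilon/2$. For an infinite support, apply the construction to an $(\epsilon/2)$-net. ∎

### A.4 Proof of Theorem 1

By Appendix A.3, every positively separated labeled set has a ranked list. The case $1\notin I$ follows from Lemma 2.

Now let $2\notin I$. For support points $x,x'$ with different labels, choose $v\in\{0,1\}^d$ with $v\cdot(x-x')\ge\delta$. Then $t=v\cdot(x+x')/2$ lies in $[\delta/2,1-\delta/2]$. The vector $w=(v-t\mathbf 1)/(1-\delta/2)$ belongs to $[-1,1]^d$ and satisfies $w\cdot x>\epsilon$ and $w\cdot x'<-\epsilon$. These conditions are open, so by compactness finitely many vectors serve all such pairs. Use them, together with $\mathbf 1$, as the rows of $W^1$.

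Every reachable first-layer activation $z$ has $\|z\|_1\ge1-\epsilon$. For each class, the reachable vectors $z/\|z\|_1$ therefore form a compact subset of a simplex. Vectors from different classes have different sets of nonzero coordinates. These compact sets are thus disjoint, and hence positively separated. Apply the first case to them with $L-1$ layers, and use homogeneity. ∎

## B Robust Networks below the Threshold

### B.1 Key Prerequisite: Convexity of $\sqrt\Lambda$

By [13], the graph of $\Lambda$ over $(0,1)$ is the curve $(v(t)/2,\,l(t))$, $t>0$, where
$$v(t)=t\Big(1-\big(\coth t-\tfrac1t\big)^2\Big),\qquad l(t)=\ln\frac t{\sinh t}+t\coth t-\frac{t^2}{\sinh^2t}.\tag{2}$$

**Lemma 3.** *The function $\sqrt\Lambda$ is continuous, increasing and convex on $[0,1)$.*

*Proof.* Both $v$ and $l$ tend to $0$ as $t\to0$. Differentiation gives $l'=tv'$ and
$$-\tfrac12t^3\sinh^4t\;v''(t)=\sinh^4t-2t^3\sinh2t+t^4(\cosh2t+2).$$
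The right side is an even power series whose coefficients vanish through degree $6$. For $k\ge4$, its last two terms contribute $2^{2k-4}(2k-7)/(2k-3)!>0$ to the coefficient of $t^{2k}$. The series of $\sinh^4t$ has non-negative coefficients. Hence $v''<0$, and since $v$ is positive on $(0,\infty)$, also $v'>0$.

It follows that $l(t)/t^2=\int_0^1u\,v'(tu)\,du$ is decreasing. So $d\sqrt l/dv=t/(2\sqrt l)$ is positive and increasing. ∎

### B.2 Removing One Point

**Lemma 4.** *Fix $\delta\in(0,1)$ and $0<c<\Lambda(\delta)$, and let $\epsilon=c/\ln d$ with $d$ sufficiently large. For every nonempty finite $S\subset\Delta_d$ there are $a\in S$ and $w\in[-1,1]^d$ such that*
$$w\cdot a>\epsilon,\qquad w\cdot b\le-\epsilon\ \text{ for all }b\in S\text{ with }\mathrm{TV}(a,b)\ge\delta.$$

*Proof.* Suppose that $S$ is a counterexample. All asymptotic terms below refer to $d\to\infty$ and are uniform in $S$.

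**Step 1: duality.** For each $a$, maximize $w\cdot a$ over $w\in[-1,1]^d$ subject to the stated constraints on $w\cdot b$. This linear program is feasible, since $w=-\mathbf 1$ satisfies the constraints, and its value is at most $\epsilon$. Duality gives numbers $A_{ab}\ge0$, which vanish unless $\mathrm{TV}(a,b)\ge\delta$, such that
$$\|e_a\|_1\le\epsilon(1+\lambda_a),\qquad\text{where }e_a=a-\sum_bA_{ab}b,\quad\lambda_a=\sum_bA_{ab}.$$
The coordinates of $e_a$ sum to $1-\lambda_a$. Therefore
$$|1-\lambda_a|\le\|e_a\|_1\le\eta:=\frac{2\epsilon}{1-\epsilon}.\tag{3}$$

Put $\tau=1/\ln d$, and replace all points by their images under $(1-\tau)\mathrm{Id}+\tau\mathbf 1\mathbf 1^T/d$. This map preserves coordinate sums and contracts $\ell_1$, so (3) still holds. Now $A_{ab}>0$ implies $\mathrm{TV}(a,b)\ge(1-\tau)\delta$. All coordinates lie in $[e^{-\ell},1]$, where $\ell=\ln(d/\tau)$. Note that $\eta\ell=2c+o(1)$.

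By the Perron–Frobenius theorem for non-negative matrices, there are a probability vector $\pi$ and a number $r$ with $\pi A=r\pi$. Summing coordinates gives $r=\sum_a\pi_a\lambda_a$. Draw $a\sim\pi$. Given $a$, independently draw $b$ with probability $A_{ab}/\lambda_a$ and a coordinate $J$ with probability $a_J$. Set
$$U=\ln a_J\in[-\ell,0],\qquad\xi=b_J/a_J.$$
Write $\mathbb E'$ for expectation conditional on $(a,J)$. Then
$$\mathbb E(1-\xi)_+=\mathbb E\,\mathrm{TV}(a,b)\ge(1-\tau)\delta,\qquad \mathbb E|\mathbb E'\xi-1|=\mathbb E\big\|\mathbb E[b\mid a]-a\big\|_1\le2\eta.\tag{4}$$
The last bound uses (3) and $a=\lambda_a\mathbb E[b\mid a]+e_a$.

**Step 2: a family of potentials.** Let $g:\mathbb R\to\mathbb R$ be continuously differentiable, with $0\le g'\le s$ and $\mathbb Eg(U)=0$. We claim that
$$\mathbb E\int_1^\xi\big(g(U+\ln t)-g(U)\big)\,dt\le\frac\eta{1-\eta}\Big(\max_{[-\ell,0]}|g|+s\Big).\tag{5}$$

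Define $\Phi(x)=\sum_j\int_0^{x_j}g(\ln t)\,dt$ and $\Gamma(x)=\nabla\Phi(x)\cdot x-\Phi(x)$. Since $\int_0^u\ln(u/t)\,dt=u$, we have $0\le\Gamma(a)\le s$. Since $\mathbb E[\nabla\Phi(a)\cdot a]=\mathbb Eg(U)=0$, we have $\mathbb E\Phi(a)=-\mathbb E\Gamma(a)$.

The left side of (5) is the expectation of the Bregman divergence
$$D(b,a)=\Phi(b)-\nabla\Phi(a)\cdot b+\Gamma(a)\ge0.$$
Using $\pi A=r\pi$ and $r=\mathbb E\lambda_a$, we obtain
$$\begin{aligned}\mathbb E[\lambda_aD(b,a)]&=r\,\mathbb E\Phi(a)-\mathbb E[\nabla\Phi(a)\cdot(a-e_a)]+\mathbb E[\lambda_a\Gamma(a)]\\&=\mathbb E[\nabla\Phi(a)\cdot e_a]+\mathbb E\big[(\lambda_a-1)(\Gamma(a)-\mathbb E\Gamma(a))\big].\end{aligned}$$
By (3), this is at most $\eta(\max_{[-\ell,0]}|g|+s)$. As $\lambda_a\ge1-\eta$, the claim follows.

Let $\varphi(t)=t\ln t-t+1$. The choice $g(u)=u-\mathbb EU$ in (5) gives the preliminary bound
$$\mathbb E\varphi(\xi)=O(1).\tag{6}$$

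**Step 3: adapting the potential to the data.** Put $h=\sqrt\ell$ and choose
$$g(u)=\mathbb E\big[\mathrm{sgn}(u-U)(1-e^{-|u-U|/h})\big],\qquad\sigma(u):=g'(u)=\tfrac1h\,\mathbb Ee^{-|u-U|/h}.$$
Antisymmetry gives $\mathbb Eg(U)=0$. Moreover, $|g|\le1$, $0<\sigma\le1/h$, and $\sigma(u+v)\ge e^{-|v|/h}\sigma(u)$.

Consider $q=\sigma'/\sigma$. It equals $1/h$ to the left of $-\ell$ and $-1/h$ to the right of $0$. Between the finitely many atoms of $U$ we have $\sigma''=\sigma/h^2$, so $q'=h^{-2}-q^2\le h^{-2}$. At an atom $u$ of mass $p$, the function $q$ jumps by $-2p/(h^2\sigma(u))$. Adding these changes yields $-2/h\le\ell/h^2-(2/h^2)\,\mathbb E[1/\sigma(U)]$, that is,
$$\mathbb E[1/\sigma(U)]\le\ell/2+h.\tag{7}$$

Let $\xi'$ be $\xi$ clipped to $[e^{-\sqrt h},e^{\sqrt h}]$. Replacing $\xi$ by $\xi'$ cannot increase the integral in (5), and the resulting integral is at least $e^{-1/\sqrt h}\sigma(U)\varphi(\xi')$. With $Y=\mathbb E'\varphi(\xi')$, inequality (5) thus gives $\mathbb E[\sigma(U)Y]\le(1+o(1))\eta$. By Cauchy–Schwarz and (7),
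$$\big(\mathbb E\sqrt Y\big)^2\le(1+o(1))\,\eta\,(\ell/2+h)=c+o(1).\tag{8}$$

**Step 4: the opposite bound.** Since $\varphi(t)\ge t(\ln t-1)$, inequality (6) implies
$$\mathbb E|\xi-\xi'|\le e^{-\sqrt h}+\frac{\mathbb E\varphi(\xi)}{\sqrt h-1}=o(1).$$
Let $\theta=\min\{\mathbb E'(\xi'-1)_+,\ \mathbb E'(1-\xi')_+\}\in[0,1)$. We have
$$\theta\ge\mathbb E'(1-\xi)_+-\mathbb E'|\xi-\xi'|-|\mathbb E'\xi-1|,$$
so (4) gives $\mathbb E\theta\ge\delta-o(1)$.

Condition on $(a,J)$. Of the positive and negative parts of $\xi'-1$, scale down the one with the larger mean until both have mean $\theta$. Call the resulting variable $\xi''-1$. Then $\xi''$ lies between $1$ and $\xi'$, so $\varphi(\xi'')\le\varphi(\xi')$.

The variable $\xi''$ is a probability density with respect to the conditional law of $b$. The law it defines has total variation distance $\theta$ and relative entropy $\mathbb E'\varphi(\xi'')$ from that conditional law. Hence $Y\ge\Lambda(\theta)$. Lemma 3 and Jensen's inequality now give
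$$\mathbb E\sqrt Y\ge\sqrt{\Lambda(\mathbb E\theta)}\ge\sqrt{\Lambda(\delta)}-o(1).$$
For large $d$, this contradicts (8). ∎

### B.3 Proof of Theorem 2

Choose $c<c_1<\Lambda(\delta)$, and take a $((c_1-c)/\ln d)$-net of the support, with $n$ points. Apply Lemma 4 with $c_1$ repeatedly, each time removing the point it provides. Give the vector found at step $i$ the label of the removed point and the rank $n-i$.

This is a ranked list of radius $c_1/\ln d$ for the net, and hence of radius $c/\ln d$ for the support. Lemma 2 completes the proof. ∎

## C Impossibility above the Threshold

Call two finitely supported distributions $\pi_1,\pi_2$ on $\Delta_D$ *$\eta$-interlaced* if, for each order $(y,y')$ of the two labels, there is a coupling $(a,a')$ of $\pi_y$ and $\pi_{y'}$ with
$$\big\|\mathbb E[a'\mid a]-a\big\|_1\le\eta\quad\text{almost surely}.$$
We first construct separated interlaced pairs, and then turn any interlaced pair into an attack.

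### C.1 Separated Classes That Are Interlaced

**Lemma 5.** *Let $0<p<q<1$, and let $N$ be a positive integer with $pN\in\mathbb Z$. Put $\kappa=\mathrm{kl}(q\|p)$ and $r=\ln\frac{q(1-p)}{p(1-q)}$. For every even $T\ge T_0(N)$ there is a $(2/T+7/T^2)$-interlaced pair in dimension*
$$D\le2T^7\exp\big(\kappa T+r\sqrt{T\ln T}\big)$$
*whose supports are at total variation distance at least $q-p-4/T^2$.*

*Proof.* **Step 1: a martingale of densities.** Let $\phi:\mathbb Z_N\to\mathbb R$ equal $q/p$ on $pN$ residues and $(1-q)/(1-p)$ on the others. Give $\Omega=\mathbb Z_N^T$ the uniform measure. For a word $\theta\in\mathbb Z_N^k$ of length $0\le k<T$, define the probability density
$$P_\theta(\omega)=\prod_{i\le k}\phi(\omega_i-\theta_i).$$
If $k<T-1$, then $P_\theta$ is the average of $P_{\theta s}$ over the appended letter $s$. If $\theta'$ has length $k'>k$, comparing the marginals of $\omega_{k'}$ shows that $\|P_\theta-P_{\theta'}\|_{L^1}\ge2(q-p)$.

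Put $B=\exp(\kappa T+r\sqrt{T\ln T})$ and $Q_\theta=\min(P_\theta,B)$. Under the law with density $P_\theta$, the variable $\ln P_\theta$ is a sum of $k$ independent terms with mean $\kappa$ and range $r$. By Hoeffding's inequality, it exceeds $\ln B$ with probability at most $T^{-2}$. Hence $\|P_\theta-Q_\theta\|_{L^1}\le T^{-2}$.

**Step 2: reducing the dimension.** Consider the at most $3N^{2T}$ functions
$$Q_\theta,\qquad|Q_\theta-Q_{\theta'}|,\qquad\Big|Q_\theta-\tfrac1N\sum_sQ_{\theta s}\Big|.$$
Each has values in $[0,B]$, mean at most $2$, and thus variance at most $2B$. Draw $n=\lceil BT^6\rceil$ independent uniform points $\omega^j\in\Omega$. By Bernstein's inequality, each empirical mean deviates from its expectation by more than $T^{-2}$ with probability at most $2e^{-T^2/5}$. For $T\ge T_0(N)$, we can therefore fix a sample with no such deviation.

The vector $(Q_\theta(\omega^j)/n)_j$ has $\ell_1$ norm within $2T^{-2}$ of $1$. Normalizing it to $v_\theta\in\Delta_n$ moves it by at most $2T^{-2}$. Consequently,
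$$\Big\|v_\theta-\tfrac1N\sum_sv_{\theta s}\Big\|_1\le\frac7{T^2},\qquad\|v_\theta-v_{\theta'}\|_1\ge2(q-p)-\frac7{T^2}.\tag{9}$$
The first bound holds for words of length less than $T-1$, and the second for words of different lengths.

**Step 3: staggering $T$ copies.** Given a phase $t\in\mathbb Z_T$, choose independent uniform words $\theta^i$ of lengths $(t+i)\bmod T$, for $i\in\mathbb Z_T$. Form the concatenation $a=\frac1T(v_{\theta^i})_i\in\Delta_{Tn}$. Let $\pi_1$ be its law for a uniform odd phase, and $\pi_2$ its law for a uniform even phase. At different phases, the word lengths differ in every block. The separation therefore follows from (9).

For the couplings, advance the phase by one. Replace the word of length $T-1$ by the empty word, and append an independent uniform letter to each of the others. This sends $\pi_1$ to $\pi_2$ and $\pi_2$ to $\pi_1$. Conditional on the phase and the words, the mean displacement has norm at most $2/T+7/T^2$ by (9). By convexity, the same bound holds conditional on $a$. ∎

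### C.2 From Interlacing to an Attack on Every Network

**Lemma 6.** *Let $\pi_1,\pi_2$ be $\eta$-interlaced on $\Delta_D$. Let $\beta,\gamma\in(0,1/4)$ and the integer $m$ satisfy*
$$\eta/2+2\gamma\le\epsilon\le1,\qquad m\ge\frac{3000}{\epsilon\beta^2\gamma^2}.$$
*Let $\nu_y$ be the law of $\frac1m(a_1,\dots,a_m)\in\Delta_{mD}$ with independent blocks $a_j\sim\pi_y$. On the problem with equally likely classes $\nu_1$ and $\nu_2$, every general network satisfies $R_\epsilon(f\mid\{1,2\})\ge\frac12-2\beta$.*

*Proof.* **Step 1: a default perturbation.** For neuron $i$, the two class means of $[W^1x]_i$ differ by at most $\eta$. Subtract their midpoint from $[W^1x]_i$ and call the result $h_i(x)$. Translate the argument of $\rho_i$ accordingly. By Lemma 1, the adversary can give each neuron, independently, any output $\rho_i(t)$ with $|t-h_i(x)|\le\epsilon$.

Each block contributes to $h_i$ a term in $[-1/m,1/m]$. Thus $h_i$ has variance at most $1/m$ under either class, and its mean has absolute value at most $\eta/2$.

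The *default perturbation* chooses, for each neuron, the reachable $t\in\gamma\mathbb Z$ closest to $0$. Call the resulting activation vector $z(x)$, and put $z^0=(\rho_i(0))_i$. For $\alpha=(i,t)$ with $t\in\gamma\mathbb Z\setminus\{0\}$, define
$$\mu_\alpha=|\rho_i(t)-\rho_i(0)|,\qquad u_\alpha(x)=\mathrm{sgn}(t)\,h_i(x)-|t|-\epsilon,$$
$$E_\alpha=\{u_\alpha>-\gamma\},\qquad E^+_\alpha=\{u_\alpha>-2\gamma\},\qquad F=\sum_\alpha\mu_\alpha\mathbb 1_{E_\alpha},\qquad F^+=\sum_\alpha\mu_\alpha\mathbb 1_{E^+_\alpha}.$$
Only finitely many of these sets are nonempty. The value $t$ is reachable at $x$ exactly when $u_\alpha(x)\in[-2\epsilon,0]$.

If the default choice for neuron $i$ is $t\ne0$, then the next grid point toward $0$ is unreachable, so $x\in E_{(i,t)}$. Hence
$$\|z(x)-z^0\|_1\le F(x).\tag{10}$$
On $E_\alpha^+$ we have $|h_i|>\epsilon-\gamma\ge\eta/2+\gamma$. By Chebyshev's inequality, both classes satisfy
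$$\nu_y(E^+_\alpha)\le1/(m\gamma^2)\le1/2.\tag{11}$$

Let $V\ge0$ be the smallest number with $\nu_y(F>V)\le\beta$ for both $y$. The supports are finite, so minimality gives $\nu_y(F\ge V)\ge\beta$ for some $y$. This is also true when $V=0$. Write $\nu$ for that class and $\nu'$ for the other.

**Step 2: expansion.** We claim that
$$\nu\big(F^+<14V/\epsilon\big)\le\beta.\tag{12}$$
View the support of $\nu$ as a product of $m$ blocks, with the Hamming distance. Write $A^j$ for the set of points within distance $j$ of $A$. Put $k=\lfloor\gamma m/6\rfloor\ge\gamma m/7$ and $s=m/k^2\le\epsilon\beta^2/60$. Changing one block changes $h_i$ by at most $2/m$, so $E_\alpha^{3k}\subseteq E_\alpha^+$.

The Efron–Stein inequality states that $\mathrm{Var}\,\psi\le\sum_j\mathbb E(\psi(x)-\psi(x^{(j)}))_+^2$, where $x^{(j)}$ is $x$ with block $j$ resampled. Apply it to $\psi=(1-\mathrm{dist}(\cdot,A)/k)_+$. This function is $(1/k)$-Lipschitz, equals $1$ on $A$, and vanishes outside $A^k$. For every set $A$ we obtain
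$$\nu(A)\big(1-\nu(A^k)\big)\le\mathrm{Var}\,\psi\le s\,\nu(A^k).\tag{13}$$

Suppose that $G=\{F^+<14V/\epsilon\}$ has measure greater than $\beta$. By (13), $\nu(G^k)\ge1-\beta/2$. The sets $A_\alpha=E_\alpha\cap G^k$ therefore satisfy
$$\sum_\alpha\mu_\alpha\nu(A_\alpha)=\int_{G^k}F\,d\nu\ge V\beta/2.$$
By (11) and (13), $\nu(A_\alpha^k)\ge\nu(A_\alpha)/(2s)$. So the function $Z=\sum_\alpha\mu_\alpha\mathbb 1_{A_\alpha^k}$ has mean at least $V\beta/(4s)\ge14V/\epsilon$.

On the other hand, if $Z(x)>0$, then some $x_0\in G$ is within distance $2k$ of $x$. Whenever $x\in A^k_\alpha$, this point $x_0$ lies in $E_\alpha^{3k}\subseteq E^+_\alpha$. Hence $Z(x)\le F^+(x_0)<14V/\epsilon$. The strict bound also holds when $Z(x)=0$, because $G\ne\emptyset$ forces $V>0$. This contradicts the lower bound on the mean and proves (12).

**Step 3: activity shared by both classes.** Couple $x\sim\nu$ and $x'\sim\nu'$ by using the interlacing coupling independently in each block. Given $x$, the variable $h_i(x')$ has mean within $\eta$ of $h_i(x)$ and variance at most $1/m$. Call neuron $i$ *unstable* if $|h_i(x')-h_i(x)|>\eta+\gamma$. Given $x$, this has probability at most $1/(m\gamma^2)\le\beta/2$.

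By Markov's inequality, unstable neurons contribute more than half of $F^+(x)$ with probability at most $\beta$. Thus, with probability at least $1-4\beta$, they contribute at most half, and also
$$F(x)\le V,\qquad F(x')\le V,\qquad F^+(x)\ge14V/\epsilon.$$
Fix such a pair. Call $\alpha=(i,t)$ *shared* if neuron $i$ is stable, $x\in E_\alpha^+\setminus E_\alpha$, and $x'\notin E_\alpha$. Then
$$\sum_{\alpha\text{ shared}}\mu_\alpha\ge\tfrac12F^+(x)-F(x)-F(x')\ge7V/\epsilon-2V.\tag{14}$$

For a shared $\alpha$, we have $u_\alpha(x)\in(-2\gamma,-\gamma]$ and $u_\alpha(x')\in(-\eta-3\gamma,-\gamma]$. Both intervals lie in $[-2\epsilon,0]$, so $t$ is reachable at both inputs. Each neuron has at most one shared index. Indeed, the condition on $u_\alpha(x)$ forces $t$ to have the sign of $h_i(x)$, and it confines $|t|$ to a half-open interval of length $\gamma$.

**Step 4: erasing the difference.** Let $z=z(x)$ and $z'=z(x')$. Form $\bar z$ and $\bar z'$ from them by setting coordinate $i$ to $\rho_i(t)$ for every shared $(i,t)$. These vectors are reachable at $x$ and $x'$ respectively. By (10),
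$$\|\bar z-\bar z'\|_1\le\|z-z'\|_1\le2V.$$
By (10) and (14),
$$\|\bar z\|_1+\|z\|_1\ge\|\bar z-z^0\|_1-\|z-z^0\|_1\ge7V/\epsilon-3V\ge4V/\epsilon.$$
So one of the pairs $(z,z')$ and $(\bar z,\bar z')$ satisfies the hypothesis of Lemma 1(b).

Admissible perturbations can therefore give $x$ and $x'$ identical second-layer pre-activations, and hence identical outputs. Their labels differ, so at least one of them is a robust error. The two class-conditional robust risks thus sum to at least $1-4\beta$. ∎

### C.3 Proof of Theorem 3

By the definition of $\Lambda$ and continuity of $\mathrm{kl}$, there are $0<p<q<1$, with $p$ rational, such that $q-p>\delta$ and $\kappa=\mathrm{kl}(q\|p)<c$. Fix $c'\in(\kappa,c)$, and let $T$ be the largest even integer not exceeding $\ln d/c'$. For large $d$, Lemma 5 gives an $\eta$-interlaced pair whose supports are $\delta$-separated, with
$$\eta/2=\frac{c'+o(1)}{\ln d},\qquad D\le d^{\kappa/c'+o(1)}.$$
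Set
$$\epsilon=\frac c{\ln d},\qquad\gamma=\frac{c-c'}{3\ln d},\qquad\zeta=\frac{1-\kappa/c'}3,\qquad\beta=\frac{d^{-\zeta}}2.$$
For large $d$, Lemma 6 applies with $m=d^{2\zeta+o(1)}$, and $mD\le d$. The resulting classes are $\delta$-separated, since the distance between two concatenations is the average of the distances between their blocks. Padding with zero coordinates gives the required problem on $\Delta_d$. ∎

### C.4 Proof of Theorem 5

The lower bound is Theorem 4. For the upper bound, take $N=2$, $p=1/2$ and $q=1/2+3\delta/2\le7/8$ in Lemma 5. Then
$$\kappa\le4(q-p)^2=9\delta^2,\qquad r\le\frac{2q-1}{1-q}\le24\delta.$$
Let $T$ be the largest even integer not exceeding $\ln d/(100\delta^2)$. Since $d\ge\delta^{-C}\ge4^C$, a large $C$ ensures that
$$T\ge\max\{T_0(2),\ 8,\ 1/\delta,\ \ln d/(200\delta^2)\}.$$
In particular, the separation is at least $3\delta/2-4/T^2\ge\delta$.

Apply Lemma 6 with $\epsilon=2/T$, $\gamma=1/(4T)$, $\beta=1/T$ and $m=O(T^5)$. The dimension satisfies
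$$\ln(mD)\le0.09\ln d+2.4\sqrt{\ln d\,\ln T}+O(\ln T).$$
Since $\ln T\le\ln\ln d+(2/C)\ln d$, the right side is at most $\ln d$ for large $C$. After padding, we obtain a $\delta$-separated problem on $\Delta_d$. On it, every general network has robust risk at least $1/2-2/T>0$ at radius $2/T\le400\delta^2/\ln d$. ∎
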